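\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\bf Rational approximations of fractional space--time SPDEs: the limits of independent Markov components and a rate-optimal alternative}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The covariance-based rational approximation replaces a Whittle--Mat\'ern field by a sum of $m$ independent Markov fields, with an error that decays like $\exp(-c\sqrt m)$. We study the corresponding problem for finite-variance solutions of $(\partial_t+L^{\alpha/2})^\beta L^{\gamma/2}u=\mathcal W$ in $d\le3$ space dimensions. First, each of these models is shown to be an exact mixture of separable Markov models of fixed order, with explicit nonnegative weights. A sum of $m$ of them has covariance error $O(\exp(-cm^{1/4}))$. Second, we prove that independent components cannot recover the spatial rate. For $L=1-\Delta$ on $\R^d$ and almost every $(\beta,\gamma)$, any sum of $m$ independent stationary fields with rational spectral densities of bounded degree has $L_2$ covariance error at least $\exp(-Cm^{1/3})$, and at least $\exp(-Cm^{1/4})$ if the components are separable. Third, the obstruction disappears without independence: a system of $m$ coupled stochastic diffusion equations attains $O(\exp(-c\sqrt m))$. On $\R^d$, and unless all three exponents are integers, this is optimal up to the value of $c$ among stationary $m$-variate Markov fields of bounded order. Both upper bounds also hold on bounded domains and, uniformly in the mesh, when $L$ is a finite element operator.
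\end{abstract}

\section{Introduction}

Inference for a Gaussian random field is feasible for large data sets when the field can be written in terms of latent variables with a sparse precision matrix. The stochastic partial differential equation (SPDE) approach of \citet{LRL} provides such a representation when the precision operator is an integer power of an elliptic operator $L$. Fractional powers can be handled by rational approximation \citep{BK}. \citet{BSX} applied that approximation to the covariance operator and expanded it in partial fractions. The field then becomes a sum of $m+1$ independent Gaussian Markov random fields (GMRFs) whose order does not grow with $m$, and on a given mesh the error decays like $e^{-c\sqrt m}$. Later work has addressed the signs of the coefficients \citep{BMS}, mass lumping \citep{ABS} and weighted approximation \citep{JKL}.

\citet{BSX} end by suggesting an extension to the space--time models of \citet{DEMF}. Up to scale parameters, these are the solutions, stationary in time, of
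\begin{equation}\label{eq:spde}
(\partial_t+L^{\alpha/2})^{\beta}L^{\gamma/2}u=\mathcal W,
\end{equation}
where $\mathcal W$ is space--time white noise. The three exponents determine the spatial smoothness, the temporal smoothness and the degree of non-separability; see \citet{KW} for the regularity theory. The sparse representations of \citet{DEMF} require integer exponents. For general exponents, \citet{Fur} and \citet{FFJ} expand the field in eigenfunctions of $L$, and the latter approximate each coefficient by an ARMA process. We know of no earlier approximation by Markov fields of fixed order that covers all exponents, and of no lower bound for this problem.

The difficulty is that the spectral density of $u$ depends on two variables, and a rational function of two variables has in general no partial fraction decomposition. We show that positive decompositions nevertheless exist for all exponents. Our main result is that, for almost all exponents, no such decomposition of bounded order converges at the spatial rate, however its components are chosen. We then construct a coupled Markov model which does converge at that rate.

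Several ingredients are known. Mixing separable covariances is a standard way to build non-separable ones \citep{Ma}. Our weights come from Stieltjes inversion, as in the resolvent formula of \citet{Kato}, and we discretize by sinc quadrature \citep{Ste,BP}. The coupled model combines tensor-product rational approximation with fixed poles \citep[compare][]{BHH} and the cascade realization of two-dimensional filters \citep{Eis}. Root-exponential lower bounds in one variable go back to \citet{New}; see also \citet{Sta}. The argument that goes beyond them appears to be new. It was suggested by the description of the poles of Mellin transforms of rational functions in \citet{NP}.

Section~\ref{sec:overview} summarizes the results, and Section~\ref{sec:model} defines the models and the classes of approximations. The approximations and lower bounds are stated in Section~\ref{sec:rational}. Section~\ref{sec:gmrf} describes the resulting sparse matrices, and Section~\ref{sec:disc} discusses what remains open. All proofs are in the appendices.

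\section{Overview of the results}\label{sec:overview}

The size of the linear systems that arise in inference is proportional to the number $m$ of latent fields. The table shows how large $m$ must be for an $L_2$ covariance error $\eps\to0$. It refers to $L=1-\Delta$ on $\R^d$, almost every $(\beta,\gamma)$, and stationary latent fields of any fixed, sufficiently large order.

\begin{center}
\begin{tabular}{lcc}
\toprule
Latent fields & Necessary & Sufficient\\
\midrule
Independent and separable & $c\log^4(1/\eps)$ & $C\log^4(1/\eps)$\\
Independent & $c\log^3(1/\eps)$ & $C\log^4(1/\eps)$\\
Coupled & $c\log^2(1/\eps)$ & $C\log^2(1/\eps)$\\
\bottomrule
\end{tabular}
\end{center}

Informally, the mechanism is the following. In logarithmic frequency coordinates, the spectral density must be matched on a planar region with sides of order $T=\log(1/\eps)$. Outside a set of bounded area, the poles of a rational function of bounded degree run locally in a single lattice direction. We construct test functions that detect a product of two fractional powers but are blind to such poles. Each of the $T^2$ unit cells then needs its own components: order $T$ of them in general, and order $T^2$ if they are separable. A coupled system instead shares order $T^2$ temporal and spatial filters, and obtains their $T^4$ products from the coupling matrix.

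\section{Space--time fields and Markov approximations}\label{sec:model}

\subsection{Model assumptions}

\begin{assumption}\label{as:exp}
$d\in\{1,2,3\}$, $\alpha,\gamma\ge0$, $\beta>1/2$ and $\alpha(\beta-1/2)+\gamma>d/2$.
\end{assumption}

\begin{assumption}\label{as:op}
Either (a) $L=1-\Delta$ on $\R^d$, or (b) $L$ is self-adjoint on a closed subspace of $L_2(\mathcal D)$, $\mathcal D\subset\R^d$, and has an orthonormal eigenbasis with eigenvalues $\lambda_j\ge\max\{1,c_0j^{2/d}\}$ for some $c_0>0$.
\end{assumption}

Assumption~\ref{as:exp} ensures finite variance. After rescaling, case (b) contains the elliptic operators of \citet{BSX} and their finite element discretizations $L_h$, with $c_0$ independent of the mesh.

The covariance operator of $u$ at time lag $t$ is $(2\pi)^{-1}\int_\R e^{\ii\omega t}f(\omega^2,L)\,d\omega$, where
\begin{equation}\label{eq:f}
f(x,y)=(x+y^\alpha)^{-\beta}y^{-\gamma}.
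\end{equation}
We take this as the definition of the centered Gaussian field $u$, and always write $x=\omega^2$. Let $\mu$ be the image of $(2\pi)^{-d}d\xi$ under $y=1+|\xi|^2$ in case (a), and $\mu=\sum_j\delta_{\lambda_j}$ in case (b). In both cases $\mu([1,\Lambda])\le C\Lambda^{d/2}$. We write $\|\cdot\|_q$ for the $L_q$-norm with respect to $(2\pi)^{-1}d\omega\,\mu(dy)$.

If $g$ is the spectral density of an approximation, then $\|f-g\|_2$ is the $L_2$ distance between the two covariance functions, on $\R^{d+1}$ in case (a) and on $\R\times\mathcal D\times\mathcal D$ in case (b). The quantity $\|f-g\|_1$ bounds their supremum distance in case (a), and the trace-norm error at every lag in case (b).

\subsection{Classes of approximations}

Consider case (a). Following \citet{Roz}, we call a stationary $m$-variate Gaussian field \emph{Markov of order $D$} if its spectral density is $\bs Q(\omega,\xi)^{-1}$ for a matrix polynomial $\bs Q$ of degree at most $D$. A scalar field is \emph{rational of order $D$} if its spectral density is a ratio of polynomials in $(\omega,\xi)$ of degree at most $D$. This includes all scalar Markov fields of order $D$, also anisotropic, advective and oscillating ones. The field is \emph{separable} if its spectral density has the form $g_1(\omega)g_2(\xi)$.

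We denote the infimum of the $L_2$ covariance error by
\begin{itemize}
\item $E_D^{\rm sum}(m)$ for sums of at most $m$ independent rational fields of order $D$;
\item $E_D^{\rm sep}(m)$ for such sums with separable components;
\item $E_D^{\rm vec}(m)$ for fields $\bs a^\top\bs v$, where $\bs a$ is a constant vector and $\bs v$ is Markov of order $D$ with at most $m$ coordinates.
\end{itemize}

\section{Rational approximation}\label{sec:rational}

In Theorems~\ref{thm:mix} and~\ref{thm:coupled}, the constants $c,C>0$ depend on $L$ only through $d$ and $c_0$. They can be chosen uniformly on compact sets of exponents satisfying Assumption~\ref{as:exp}.

\subsection{Independent components}

\begin{theorem}\label{thm:mix}
Let Assumptions~\ref{as:exp} and~\ref{as:op} hold. Fix integers $k>2\beta$ and $l>2\max\{\alpha,\alpha\beta+\gamma\}$ and define, with principal branches,
\[
w(a,b)=\frac{kl}{2\pi^2}\re\Big[f(ae^{\ii\pi/k},be^{-\ii\pi/l})-f(ae^{\ii\pi/k},be^{\ii\pi/l})\Big],\qquad a,b>0.
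\]
Then $w\ge0$ and, for $x,y>0$,
\begin{equation}\label{eq:mix}
f(x,y)=\int_0^\infty\!\!\int_0^\infty\frac{w(a,b)}{(1+(x/a)^k)(1+(y/b)^l)}\,\frac{da}a\,\frac{db}b.
\end{equation}
For $n\in\N$, $m=(2n^2+1)^2$ and $a_j=e^{j/n}$, the function
\begin{equation}\label{eq:sum}
f_m(x,y)=\frac1{n^2}\sum_{|i|,|j|\le n^2}\frac{w(a_i,a_j)}{(1+(x/a_i)^k)(1+(y/a_j)^l)}
\end{equation}
satisfies $\|f-f_m\|_1+\|f-f_m\|_2\le C\exp(-cm^{1/4})$.
\end{theorem}

Each nonzero term of \eqref{eq:sum} is the spectral density of a separable Markov field of order $2k+2l$. For fixed $k$ and $l$, the exponents enter only through the scalar weights. For special exponents, a single integral is enough.

\begin{proposition}\label{prop:special}
Let $L=1-\Delta$ on $\R^d$ and let Assumption~\ref{as:exp} hold. Suppose that $\beta\in\N$, or that $\alpha\in\Z$ and $(\beta,\gamma)$ lies on a line through two points of $\Z^2$. Then $E_D^{\rm sum}(m)\le C\exp(-c\sqrt m)$ for some $D,c,C$ depending on $d$ and the exponents.
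\end{proposition}

\subsection{Coupled components}

Consider the system of $m$ equations
\begin{equation}\label{eq:system}
(\partial_t+\bs A_0+\bs A_1L)\bs v=\bs S^{1/2}L^{-1/2}\bs{\mathcal W},
\end{equation}
where $\bs A_0,\bs A_1,\bs S$ are real $m\times m$ matrices, $\bs S$ is positive definite, and $\bs{\mathcal W}$ consists of $m$ independent white noises. This is a multivariate version of the critical diffusion model of \citet{DEMF}. The symbol of its precision operator,
\[
y\,(\ii\omega+\bs A_0+y\bs A_1)^*\bs S^{-1}(\ii\omega+\bs A_0+y\bs A_1),
\]
is a polynomial, so on $\R^d$ the solution is Markov of order $6$.

\begin{theorem}\label{thm:coupled}
Let Assumptions~\ref{as:exp} and~\ref{as:op} hold, and let $m=4(2n^2+1)$ with $n\in\N$. There are a system \eqref{eq:system}, with all eigenvalues of $\bs A_0+y\bs A_1$ in the open right half-plane for $y\ge1$, and a vector $\bs a\in\{0,1\}^m$ depending only on $m$, such that for the stationary solution $\bs v$ the spectral density $f_m$ of $\bs a^\top\bs v$ satisfies
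\[
\|f-f_m\|_1+\|f-f_m\|_2\le C\exp(-c\sqrt m).
\]
\end{theorem}

The system is written out in \eqref{eq:cascade}. Its order is the same for all exponents.

\begin{remark}
On $\R^d$, suppose that the field is observed at $N$ arbitrary space--time points with independent $N(0,\sigma^2)$ errors. The total variation distance between $N(\bs0,\bs\Sigma)$ and $N(\bs0,\bs\Sigma')$ is at most $\frac32\|\bs\Sigma^{-1/2}(\bs\Sigma'-\bs\Sigma)\bs\Sigma^{-1/2}\|_F$ \citep{DMR}. For the exact and approximate laws of the data, it is therefore at most $\frac32N\sigma^{-2}\|f-f_m\|_1$. For fixed $\sigma$, this tends to zero with $m=O(\log^2N)$ equations, uniformly on compact sets of exponents.
\end{remark}

\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
Let $L=1-\Delta$ on $\R^d$, let Assumption~\ref{as:exp} hold and fix $D\in\N$. There is a constant $C=C(D,d,\alpha,\beta,\gamma)$ such that the following hold for all $m\in\N$.
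\begin{enumerate}
\item[(i)] If $1,\beta,\gamma$ are linearly independent over $\mathbb Q$, or if $\alpha$ and $\beta$ are both irrational, then $E_D^{\rm sum}(m)\ge\exp(-Cm^{1/3})$.
\item[(ii)] If $\beta\notin\Z$ and $(\alpha,\gamma)\notin\Z^2$, then $E_D^{\rm sep}(m)\ge\exp(-Cm^{1/4})$.
\item[(iii)] If $(\alpha,\beta,\gamma)\notin\Z^3$, then $\min\{E_D^{\rm sum}(m),E_D^{\rm vec}(m)\}\ge\exp(-Cm^{1/2})$.
\end{enumerate}
\end{theorem}

Under their respective conditions, (ii) shows that the power $1/4$ in Theorem~\ref{thm:mix} is optimal for separable components, and (iii) shows that the power $1/2$ in Proposition~\ref{prop:special} and Theorem~\ref{thm:coupled} is optimal. Part (i) separates independent from coupled components.

\begin{remark}
For a given $D$, the proof of (i) only needs $n_1\beta+n_2\gamma\notin\Z$ for finitely many $\bs n\in\Z^2\setminus\{0\}$. The bound therefore holds for an open set of $(\beta,\gamma)$ of full measure. This is consistent with Proposition~\ref{prop:special}, where $D$ depends on the line.
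\end{remark}

\section{GMRF representation}\label{sec:gmrf}

Let $\bs C$ be the lumped mass matrix of a finite element space and let $\bs L$ be the matrix of the bilinear form of $L$. After discretization, the component $(i,j)$ of \eqref{eq:sum} has a precision matrix proportional to
\[
\bs Q_i\otimes\big(\bs C+a_j^{-l}\bs C(\bs C^{-1}\bs L)^l\big),
\]
where $\bs Q_i$ is a banded discretization of $1+a_i^{-k}(-\partial_t^2)^k$. For \eqref{eq:system}, implicit Euler steps of length $\Delta t$ give
\[
\big(\bs I+\Delta t(\bs A_0\otimes\bs I+\bs A_1\otimes\bs C^{-1}\bs L)\big)\bs v_j=\bs v_{j-1}+\bs\epsilon_j,\qquad \bs\epsilon_j\sim N(\bs0,\Delta t\,\bs S\otimes\bs L^{-1}).
\]
Given the initial state, the joint precision matrix is block tridiagonal in time and links mesh nodes at most three edges apart. In both constructions, the field is a sum of latent coordinates, so the observation matrix does not depend on the parameters. \citet{BSX} identify this property and sparsity as the requirements of \texttt{R-INLA}.

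\section{Discussion}\label{sec:disc}

The covariance-based approach extends to the whole family \eqref{eq:spde}, but for almost all exponents it loses its root-exponential rate. The loss is caused by the independence of the components, since coupled Markov fields of one fixed order retain the rate.

For arbitrary independent components, we have located the optimal power of $m$ only between $1/4$ and $1/3$. There is also a null set of exponents covered by neither Proposition~\ref{prop:special} nor Theorem~\ref{thm:lower}(i). The lower bounds concern stationary components on $\R^d$. The upper bounds concern the rational approximation alone, and we have not analyzed the errors from finite elements, mass lumping or time stepping. Finally, the constants are not optimized and the coefficients in \eqref{eq:cascade} range over $e^{\pm C\sqrt m}$, so the practical performance of the coupled model remains to be studied.

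\appendix

\section{Additional notation and auxiliary results}

The constants $c,C>0$ may change from line to line. The degree of a rational function is the larger of the total degrees of its numerator and denominator in lowest terms.

Put $H=x+1/x+y$, so that $H^{-C}\le f\le1$ for $y\ge1$. For small $\eta>0$, the substitution $\omega=y^{\alpha/2}\omega'$ gives $\int H^\eta f\,d\omega\le Cy^{\eta(1+\alpha)-\alpha(\beta-1/2)-\gamma}$. By Assumption~\ref{as:exp} and the growth of $\mu$, we can therefore fix $\eta\in(0,1)$ with
\begin{equation}\label{eq:moment}
\|H^\eta f\|_1+\|H^\eta f\|_2\le C.
\end{equation}

\begin{lemma}\label{lem:trap}
Let $\nu\in\{1,2\}$, and let $I$ be holomorphic on $\{\sigma\in\mathbb C^\nu:|\im\sigma|_\infty<\delta\}$ with $|I(\sigma)|\le Ae^{-\delta|\re\sigma|_1}$. Then, with constants depending only on $\delta$,
\[
\Big|\int_{\R^\nu}I-n^{-\nu}\sum_{\bs j\in\Z^\nu,\,|\bs j|_\infty\le n^2}I(\bs j/n)\Big|\le CAe^{-cn}.
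\]
\end{lemma}

\begin{proof}
A contour shift gives $|\hat I(\xi)|\le CAe^{-\delta|\xi|_1/2}$. By Poisson summation, the sum over all of $\Z^\nu$ has error at most $CAe^{-cn}$. The omitted terms contribute at most $CAe^{-\delta n}$.
\end{proof}

The next lemma is a Bernstein-type inequality of the kind studied by \citet{RY}.

\begin{lemma}\label{lem:montel}
Let $\Omega\subset\mathbb C$ be a domain containing a segment $J$ and a compact set $K$, and let $\nu\in\N$. There is $C$ such that $\sup_K|g|\le C\int_J|g|$ for every holomorphic $g$ on $\Omega$ that is constant or takes each value at most $\nu$ times.
\end{lemma}

\begin{proof}
Otherwise there are nonconstant such $g_j$ with $\sup_K|g_j|=1$ and $\int_J|g_j|\to0$. Along a subsequence, the at most $2\nu$ points where $g_j\in\{0,1\}$ accumulate in $\Omega$ only at a finite set $F$. By Montel's theorem, a further subsequence converges locally uniformly on $\Omega\setminus F$, to a holomorphic function or to $\infty$. The limit vanishes on $J\setminus F$ and hence identically. The maximum principle extends the convergence across $F$, which is a contradiction.
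\end{proof}

\section{Proofs of the upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
Put $\theta=\pi/k\le\pi/2$ and $\phi=\pi/l\le\pi/2$, and note that $\alpha\phi<\pi/2$. For small $\delta$, the angle between $x$ and $y^\alpha$ is bounded away from $\pi$ when $|\arg x|\le\theta+\delta$ and $|\arg y|\le\phi+\delta$. In these sectors, $f$ is holomorphic and
\begin{equation}\label{eq:sector}
|f(x,y)|\le Cf(|x|,|y|)\le C|x|^{-\beta/2}|y|^{-\alpha\beta/2-\gamma},
\end{equation}
where $0<\beta/2<k$ and $0<\alpha\beta/2+\gamma<l$.

Suppose that $g$ is holomorphic near $\{x\neq0:|\arg x|\le\theta\}$ and is $O(|x|^{-\kappa})$ there, with $0<\kappa<k$. Cauchy's formula for $g(z^{1/k})$ on the slit plane gives
\begin{equation}\label{eq:stieltjes}
g(x)=\frac k{2\pi\ii}\int_0^\infty\frac{g(ae^{-\ii\theta})-g(ae^{\ii\theta})}{1+(x/a)^k}\,\frac{da}a,\qquad x>0.
\end{equation}
Applying this in $x$ and then in $y$, and using $f(\bar x,\bar y)=\overline{f(x,y)}$, we obtain \eqref{eq:mix}.

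To prove that $w\ge0$, let $z_\pm=ae^{\ii\theta}+b^\alpha e^{\pm\ii\alpha\phi}$ and $\psi_\pm=\arg z_\pm$. The numbers $z_\pm$ have the same positive real part, and $|\im z_-|\le\im z_+$. Hence $|z_-|\le|z_+|$ and $|\psi_-|\le\psi_+$. Also $-\alpha\phi\le\psi_-\le\theta$ and $\psi_+\le\max\{\theta,\alpha\phi\}$. By the choice of $k$ and $l$, the angles $\chi_\pm=\beta\psi_\pm\pm\gamma\phi$ satisfy $|\chi_-|\le\pi/2$ and $|\chi_-|\le\chi_+\le\pi$. Thus $\cos\chi_-\ge\max\{0,\cos\chi_+\}$, and
\[
w(a,b)=\frac{kl}{2\pi^2}\,b^{-\gamma}\big(|z_-|^{-\beta}\cos\chi_--|z_+|^{-\beta}\cos\chi_+\big)\ge0.
\]

Now set $(a,b)=(e^{\sigma_1},e^{\sigma_2})$ and let $y\ge1$. Since $w$ is a linear combination of four rotated copies of $f$, \eqref{eq:sector} shows that the integrand in \eqref{eq:mix} satisfies Lemma~\ref{lem:trap} with $A=CH^k$. So $|f-f_m|\le CH^ke^{-cn}$. Moreover,
\[
w(a,b)\le Cf(a,b)\le Cf(x,y)\max\{1,x/a\}^\beta\max\{1,y/b\}^{\alpha\beta+\gamma}.
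\]
The integrand is therefore at most $Cf(x,y)$, and $0\le f_m\le Cn^2f$. The two bounds give
\begin{equation}\label{eq:interp}
|f-f_m|\le Cn^2f\min\{1,H^Ce^{-cn}\}\le CH^\eta f\,e^{-c'n},
\end{equation}
and \eqref{eq:moment} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:special}]
If $\beta\in\N$, apply \eqref{eq:stieltjes} in $y$ only:
\[
f(x,y)=\frac l\pi\int_\R\frac{-\im f(x,e^{\sigma+\ii\phi})}{1+y^le^{-l\sigma}}\,d\sigma.
\]
The numerator is rational in $x$, of degree at most $2\beta$. It is nonnegative because $-\arg f(x,e^{\sigma+\ii\phi})\in[0,\pi/2]$.

In the second case, write $(\beta,\gamma)=(1-\vartheta)\bs p+\vartheta\bs q$ with $\bs p,\bs q\in\Z^2$ and $0<\vartheta<1$. The functions $P=(x+y^\alpha)^{p_1}y^{p_2}$ and $Q=(x+y^\alpha)^{q_1}y^{q_2}$ are rational, and
\[
f=P^{\vartheta-1}Q^{-\vartheta}=\frac{\sin\pi\vartheta}\pi\int_\R\frac{e^{\vartheta\sigma}}{P+e^\sigma Q}\,d\sigma.
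\]
In both cases, the integrand lies in $[0,Cf]$ for real $\sigma$ and satisfies Lemma~\ref{lem:trap} with $A=CH^C$. Hence \eqref{eq:interp} holds with $2n^2+1$ terms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coupled}]
Let $G(z,y)=(z+y^{\alpha/2})^{-\beta}y^{(1-\gamma)/2}$, so that $f=|G(\ii\omega,y)|^2/y$. For functions evaluated at $z=\ii\omega$, put $\|F\|_*=\|F/\sqrt y\|_2+\|F/\sqrt y\|_4$. Since $d\le3$, the function
\[
M(\omega,y)=\min\{|\omega|^{-1/8},|\omega|^{-2/3}\}\,y^{-1/3}
\]
satisfies $\|M\|_*\le C$.

\emph{Step 1: a cutoff.} Choose $\delta>0$ with $(2+\alpha)\delta<\pi/2$ and an integer $K\ge1+|1-\gamma-\alpha\beta|/2$. For $\kappa\in(0,1)$, define
\[
G_0(z,y)=G(z,y)(1+\kappa z)^{-1}(1+\kappa y)^{-K}(1+\kappa/y)^{-K}.
\]
For $z=\ii\omega$ and $y\ge1$, we have $|G-G_0|\le C|G|\min\{1,\kappa H\}$, so \eqref{eq:moment} gives $\|G-G_0\|_*\le C\kappa^{\eta/2}$. For $|\arg p|\le\pi/2+2\delta$ and $|\arg q|\le2\delta$, the function $G_0$ is holomorphic and
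\[
|G_0(p,q)|\le C\kappa^{-K-1}(1+|p|)^{-1}(1+|q|)^{-1}.
\]

\emph{Step 2: quadrature.} For $\omega\ne0$, Cauchy's formula gives
\[
G_0(\ii\omega,y)=\frac1{(2\pi\ii)^2}\iint\frac{G_0(p,q)}{(p-\ii\omega)(q-y)}\,dp\,dq,
\]
where the contours consist of the rays $p=e^{\sigma_1\pm\ii(\pi/2+\delta)}$ and $q=e^{\sigma_2\pm\ii\delta}$. For $|\im\sigma|_\infty<\delta/2$, we have $|p-\ii\omega|\ge c(|p|+|\omega|)$ and $|q-y|\ge c(|q|+y)$, and hence
\[
\frac{|pq|}{|p-\ii\omega||q-y|}\le C\max\{|p|^{1/8},|p|^{2/3}\}\,|q|^{1/3}M.
\]
So Lemma~\ref{lem:trap} applies to each pair of rays with $A=C\kappa^{-K-1}M$. It yields
\[
G_1(z,y)=\sum_{p,q}\frac{c_{pq}}{(z-p)(y-q)},\qquad c_{pq}=-\operatorname{sgn}(\im p\,\im q)\,\frac{pq\,G_0(p,q)}{4\pi^2n^2},
\]
with $\|G_0-G_1\|_*\le C\kappa^{-K-1}e^{-cn}$. Here $p$ and $q$ each run over the $2(2n^2+1)$ points of their rays with moduli $e^{j/n}$, $|j|\le n^2$. Taking $\kappa=e^{-c'n}$ with $c'$ small gives $\|G-G_1\|_*\le Ce^{-cn}$.

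\emph{Step 3: the system.} Let $\zeta_q=e^{\pm\ii(\pi-\delta)/2}$ when $\arg q=\pm\delta$. For $\eps\in(0,1)$, consider
\begin{equation}\label{eq:cascade}
\begin{aligned}
\big(\eps\partial_t+\zeta_q(L-q)\big)w_q&=L^{-1/2}(\zeta_q\mathcal W_0+\eps\mathcal W_q),\\
(\partial_t+\eps L-p)v_p&=\sum_qc_{pq}w_q+\eps L^{-1/2}\mathcal W_p.
\end{aligned}
\end{equation}
The white noise $\mathcal W_0$ is real. For indices in the upper half-plane, $\mathcal W_p$ and $\mathcal W_q$ are complex white noises, independent of each other and of $\mathcal W_0$. Conjugate indices have conjugate noises.

Since $c_{\bar p\bar q}=\overline{c_{pq}}$, the equations come in conjugate pairs. Twice the real and imaginary parts of the unknowns with indices in the upper half-plane thus solve a real system \eqref{eq:system} of size $m$. Its matrix $\bs S$ is positive definite because of the noises $\mathcal W_p,\mathcal W_q$, and $\sum_pv_p=\bs a^\top\bs v$ with $\bs a\in\{0,1\}^m$.

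The numbers $-p$, $\zeta_q$ and $-\zeta_qq$ all have arguments of modulus at most $(\pi-\delta)/2$. The triangular system \eqref{eq:cascade} is therefore stable, and
\begin{equation}\label{eq:stable}
\begin{aligned}
|\ii\omega+\eps y-p|&\ge c(|\omega|+\eps y+|p|),\\
|\ii\eps\omega+\zeta_q(y-q)|&\ge c(\eps|\omega|+y+|q|).
\end{aligned}
\end{equation}
The spectral density of $\sum_pv_p$ is $f_m=(|G_2|^2+\sum_{j=1}^m|F_j|^2)/y$, where
\[
G_2(z,y)=\sum_{p,q}\frac{c_{pq}\zeta_q}{(z+\eps y-p)(\eps z+\zeta_q(y-q))}
\]
comes from $\mathcal W_0$ and the $F_j$ come from the other $m$ real noises. By \eqref{eq:stable},
\[
|G_2-G_1|\le e^{Cn}\frac{\min\{1,\eps(y+|\omega|)\}}{(1+|\omega|)y},\qquad |F_j|\le\frac{e^{Cn}\eps}{1+|\omega|+\eps y}.
\]
Both right-hand sides are at most $e^{Cn}\eps^{1/4}M$. With $\eps=e^{-C'n}$ and $C'$ large, $\|G-G_2\|_*$ and all $\|F_j\|_*$ are at most $Ce^{-cn}$. Finally, by the Cauchy--Schwarz inequality, both $\|f-f_m\|_1$ and $\|f-f_m\|_2$ are at most
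\[
\|G-G_2\|_*(\|G\|_*+\|G_2\|_*)+\sum_j\|F_j\|_*^2\le Ce^{-cn}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\subsection{Reduction to two variables}

Let $g_1,\dots,g_m\ge0$ be rational functions of $(\omega,\xi)$ of degree at most $D$, and suppose that their sum has covariance error at most $\eps$. By Plancherel's theorem and polar coordinates, there is a unit vector $\bs\theta$ such that
\[
\iint_{\R^2}\Big|f(\omega^2,1+s^2)-\sum_ig_i(\omega,s\bs\theta)\Big|^2|s|^{d-1}\,d\omega\,ds\le C\eps^2
\]
and no denominator vanishes identically on this plane. The average $R_i$ of the four functions $g_i(\pm\omega,\pm s\bs\theta)$ is a nonnegative rational function of $(\omega^2,s^2)$ of degree at most $2D$, and it is separable if $g_i$ is. Write $(\omega^2,s^2)=(e^{Z_1},e^{Z_2})$, regard $R_i$ as a function of $Z$, and put $F(Z)=f(e^{Z_1},1+e^{Z_2})$. Then
\begin{equation}\label{eq:plane}
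\int_{\R^2}\Big|F-\sum_iR_i\Big|^2e^{(Z_1+d\cdot Z_2)/2}\,dZ\le C\eps^2.
\end{equation}
Since $0\le R_i\le\sum_jR_j$, each $R_i$ is locally integrable.

\subsection{A localization lemma}

For $\bs n\in\Z^2$ and an entire function $\Phi$ on $\mathbb C^2$, let $S_{\bs n}\Phi(Z)=\Phi(Z+2\pi\ii\bs n)$.

\begin{lemma}\label{lem:loc}
For each $D$, there are a finite nonempty set $\mathcal N\subset\Z^2\setminus\{0\}$ and a constant $C_1$, and for each $r\ge1$ a constant $C_2=C_2(D,r)$, with the following property. Let $R$ be a real rational function of $(e^{Z_1},e^{Z_2})$ of degree at most $D$ that is locally integrable on $\R^2$. Then there is a set $\mathcal B\subset\R^2$ of area at most $C_2$ such that, for every $Z^0\notin\mathcal B$, some $\bs n\in\mathcal N$ satisfies
\[
\Big|\int_{|Z|\le r}R(Z^0+Z)\,(1-S_{\bs n})\Phi(Z)\,dZ\Big|\le C_2\sup_{\substack{|\re Z|\ge r\\|\im Z|\le C_1}}|\Phi(Z)|\int_{|Z|\le C_2}|R(Z^0+Z)|\,dZ
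\]
for all entire $\Phi$. For separable $R$, one can take $\mathcal N=\{(1,0),(0,1)\}$.
\end{lemma}

\begin{proof}
In this proof, ``bounded'' means bounded in terms of $D$ and $r$.

\emph{Step 1: coordinates.} For each primitive $\bs e\in\Z^2$ with $|\bs e|_\infty\le D$, fix $\bs e'$ such that $(\bs e,\bs e')$ is a basis of $\Z^2$. Choose a coordinate vector for $\bs e'$ when $\bs e$ is one. The coordinates $U=\ip{\bs e}Z$ and $V=\ip{\bs e'}Z$ preserve area, and $R$ is rational in $(e^U,e^V)$ of degree at most some $D'=D'(D)$. Put $h=2\pi D'!$. The translation $V\mapsto V+\ii h$ is $S_{\bs n}$ for some $\bs n\in\Z^2\setminus\{0\}$, and we let $\mathcal N$ be the set of these vectors.

Write $R=N/P$ in lowest terms, with $P=\sum_{\bs j}c_{\bs j}e^{\ip{\bs j}Z}$. Up to a monomial factor, $P$ is a polynomial in $(e^U,e^V)$. Let $P_*$ be its real square-free part. If $P_*$ depends on $e^U$, the resultant of $P_*$ and its derivative in that variable is a nonzero polynomial in $e^V$ of bounded degree. We call $V$ \emph{critical} for $\bs e$ if this resultant vanishes. The critical values have boundedly many different real parts.

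\emph{Step 2: the exceptional set.} Let $\Lambda$ be a large bounded number, to be fixed in Step 3. Call $\bs j$ \emph{active} at $Z^0$ if the modulus of $c_{\bs j}e^{\ip{\bs j}{Z^0}}$ is at least $e^{-\Lambda}$ times that of the largest term of $P$. Let $\mathcal B$ consist of the points $Z^0$ at which
\begin{itemize}
\item three non-collinear exponents are active, or
\item two exponents whose difference is parallel to some $\bs e$ are active, and $\ip{\bs e'}{Z^0}$ is within $\Lambda$ of the real part of a critical value for $\bs e$.
\end{itemize}
Each instance of these conditions confines two independent integer linear forms to intervals of length $2\Lambda$. So $\mathcal B$ has bounded area.

Fix $Z^0\notin\mathcal B$ and translate it to the origin. The active exponents lie on a line, whose primitive direction we call $\bs e$. If only one is active, take $\bs e=(1,0)$.

\emph{Step 3: the poles.} Let $\rho=r\max\{|\bs e|,|\bs e'|\}$. For $|\re U|,|\re V|\le\rho+3$, the quotient of $P$ by the term that is largest at the origin equals $P_0(e^U)+O(e^{-\Lambda})$. Here $P_0$ is a Laurent polynomial with exponents in $[-D,D]$, constant term $1$, and coefficients of modulus at most $1$. The implied constant does not depend on $\Lambda$.

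The function $P_0(e^U)$ has at most $2D$ zeros with $|\im U|<\pi$. Consider the rectangles
\[
\mathcal Q_t=\{|\re U|\le\rho+t,\ |\im U|\le t\},\qquad t=1+\frac j{2D+1},\quad j=0,\dots,2D,
\]
and put $\delta=1/(8D+4)$. One of them, $\mathcal Q=\mathcal Q_t$, has its boundary at distance at least $2\delta$ from all zeros. On the $\delta$-neighborhood $\mathcal A$ of $\partial\mathcal Q$, factoring $P_0$ shows that $|P_0(e^U)|\ge c(D,r)$. We fix $\Lambda>\rho+1$ so large that $P$ has no zeros on $\mathcal A\times\Omega$, where
\[
\Omega=\{|\re V|<\rho+1,\ |\im V|<h+1\}.
\]

If only one exponent is active, then $P_0=1$ and $P$ has no zeros on $\mathcal Q\times\Omega$ either. Otherwise, $\Omega$ contains no critical value. The distinct zeros of $P(\cdot,V)$ in $\mathcal Q$ are then simple zeros of $P_*$, and they cannot cross $\partial\mathcal Q$. They are thus given by at most $D'$ holomorphic functions $U_i(V)$ on $\Omega$. The shift $V\mapsto V+2\pi\ii$ permutes these functions, so
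\begin{equation}\label{eq:periodic}
U_i(V+\ii h)=U_i(V)\qquad\text{for real }V\in\Omega.
\end{equation}

For real $V$, no $U_i(V)$ is real. Indeed, a simple real zero of $P_*$ lies on a real curve of zeros of $P$. Since $N$ and $P$ have only finitely many common real zeros, $R$ would not be locally integrable. Hence the set $\mathcal I=\{i:\im U_i(V)>0\}$ is the same for all real $V\in\Omega$.

For $V\in\Omega$, let $R_+(U,V)$ be the sum of the principal parts of $R$, as a rational function of $e^U$, at the points $e^{U_i(V)}$ with $i\in\mathcal I$. Let $R_-=R-R_+$. For $U\in\partial\mathcal Q$, both functions are holomorphic in $V\in\Omega$. By \eqref{eq:periodic}, $R_\pm(U,V+\ii h)=R_\pm(U,V)$ for real $V$.

\emph{Step 4: bounds for $R_\pm$.} For real $V\in\Omega$, put $b(V)=\int_{-\rho-3}^{\rho+3}|R(U,V)|\,dU$. Lemma~\ref{lem:montel}, applied on $\mathcal A$, gives $|R|\le Cb(V)$ on the boundaries of $\mathcal Q$ and $\mathcal Q_{t-\delta/2}$. Let $\Gamma$ be the boundary of the upper half of $\mathcal Q_{t-\delta/2}$. For $U\in\partial\mathcal Q$,
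\[
R_+(U,V)=\frac1{2\pi\ii}\oint_\Gamma\frac{R(U',V)e^{U'}}{e^U-e^{U'}}\,dU'.
\]
The denominator is bounded below, and the real segment of $\Gamma$ contributes at most $Cb(V)$. So $|R_\pm(U,V)|\le Cb(V)$.

For fixed $U$, the functions $R_\pm(U,\cdot)$ are obtained from $e^V$, the $e^{U_i(V)}$ and constants by boundedly many arithmetic operations. They are therefore algebraic functions of $e^V$ of bounded degree, and each is constant or takes every value boundedly often on $\Omega$. A second application of Lemma~\ref{lem:montel} gives
\begin{equation}\label{eq:Rpm}
|R_\pm(U,V)|\le C\int_{-\rho}^\rho b,\qquad U\in\partial\mathcal Q,\quad|\re V|\le\rho,\quad0\le\im V\le h.
\end{equation}

\emph{Step 5: moving the contours.} The real parallelogram $\{|U|\le\rho+t,\ |V|\le\rho\}$ contains the disc $|Z|\le r$. The integral over their difference obeys the claimed bound, so we may integrate over the parallelogram.

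For real $V$, the function $R_+$ has no poles in the lower half of $\mathcal Q$, and $R_-$ has none in the upper half. We move the $U$-integral of $R_+$ to the lower half of $\partial\mathcal Q$, and that of $R_-$ to the upper half. For each $U\in\partial\mathcal Q$, periodicity and Cauchy's theorem turn
\[
\int_{-\rho}^\rho R_\pm(U,V)\big(\Phi(U,V)-\Phi(U,V+\ii h)\big)\,dV
\]
into integrals of $R_\pm\Phi$ over the two segments $|\re V|=\rho$, $0\le\im V\le h$. On these segments, $|\re Z|\ge r$, and $|\im Z|\le C_1$ with $C_1$ depending only on $D$. The claim now follows from \eqref{eq:Rpm}.

Finally, suppose that $R$ is separable. If an active exponent differed from the largest one in both coordinates, a third, non-collinear exponent would be active. So $\bs e$ is a coordinate vector, the $U_i$ are constant, and $h=2\pi$ suffices.
\end{proof}

\subsection{Proof of parts (i) and (ii)}

Take $\mathcal N$ and $C_1$ from Lemma~\ref{lem:loc} for degree $2D$, with $\mathcal N=\{(1,0),(0,1)\}$ in part (ii). Let $\bs s_j=(\beta+j,\gamma-\alpha j)$, and let $J\ge0$ be the smallest integer such that
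\begin{equation}\label{eq:nonres}
\ip{\bs s_J}{\bs n}\notin\Z\qquad\text{for all }\bs n\in\mathcal N.
\end{equation}
Such a $J$ exists. If $1,\beta,\gamma$ are rationally independent, then $J=0$. If $\alpha$ and $\beta$ are irrational, a vector with $n_2\ne0$ excludes at most one $j$, and a vector with $n_2=0$ excludes none. In part (ii), $J\le1$.

We show that, for suitable constants $C_*,c_*$ and all large $T$, an error $\eps\le e^{-C_*T}$ is impossible if $m\le c_*T^3$ in part (i), or if $m\le c_*T^4$ in part (ii). This implies both statements.

\emph{Step 1: the target.} Put $W=Z_1-\alpha Z_2$. Replacing $1+e^{Z_2}$ by $e^{Z_2}$ changes $F$ by at most $Ce^{-\ip{\bs s_0}Z-Z_2}$. Taylor's formula for $(1+e^{-W})^{-\beta}$ then gives, on all of $\R^2$,
\begin{equation}\label{eq:expansion}
\Big|F(Z)-\sum_{j=0}^J\binom{-\beta}je^{-\ip{\bs s_j}Z}\Big|\le Ce^{-\ip{\bs s_J}Z}\big(e^{-W}+e^{JW-Z_2}\big).
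\end{equation}
The parallelogram
\[
\mathcal P=\{T\le W\le2T,\ (2J+1)T\le Z_2\le(2J+2)T\}
\]
has area $T^2$. For $Z^0\in\mathcal P$, define $\hat R_i(Z)=e^{\ip{\bs s_J}{Z^0}}R_i(Z^0+Z)$. By \eqref{eq:plane}, \eqref{eq:expansion} and the Cauchy--Schwarz inequality, we can choose $C_0$ and $C_*$ so that
\begin{equation}\label{eq:local}
\sum_i\hat R_i=\sum_{j=0}^Jb_je^{-\ip{\bs s_j}Z}+E,\qquad\int_{\R^2}|E|e^{-C_0|Z|}\,dZ\le Ce^{-T},
\end{equation}
where $b_J=\binom{-\beta}J\ne0$ and $|b_j|\le Ce^{2JT}$. Since the $\hat R_i$ are nonnegative, it follows that
\begin{equation}\label{eq:mass}
\sum_i\int_{\R^2}|\hat R_i|e^{-C_0|Z|}\,dZ\le Ce^{2JT}.
\end{equation}

\emph{Step 2: test functions.} Let $\tau\ge1$. Let $p$ be a real polynomial in $(e^{Z_1},e^{Z_2})$ of degree at most $\tau$, nonnegative on $\R^2$, whose coefficients have absolute sum $1$. With $G(Z)=e^{-\tau(Z_1^2+Z_2^2)}$, put
\[
K=\prod_{\bs n\in\mathcal N}(1-S_{\bs n})(pG)=p\prod_{\bs n\in\mathcal N}(1-S_{\bs n})G.
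\]
A contour shift shows that, for $\bs s\in\R^2$,
\begin{equation}\label{eq:symbol}
\int_{\R^2}e^{-\ip{\bs s}Z}K\,dZ=\prod_{\bs n\in\mathcal N}\big(1-e^{2\pi\ii\ip{\bs s}{\bs n}}\big)\int_{\R^2}e^{-\ip{\bs s}Z}pG\,dZ.
\end{equation}
By the definition of $J$, the product vanishes at $\bs s_j$ for $j<J$, but not at $\bs s_J$. Expanding $p$ in the Legendre polynomials of $[1,e]^2$, whose coefficients have absolute sum at most $e^{C\tau}$, gives $\int_{[0,1]^2}p\,dZ\ge e^{-C\tau}$. Hence, for some $C_3\ge1$,
\begin{equation}\label{eq:main}
\Big|\int_{\R^2}\sum_{j=0}^Jb_je^{-\ip{\bs s_j}Z}K\,dZ\Big|\ge e^{-C_3\tau}.
\end{equation}
We also have $|pG|\le\exp(\tau(|\im Z|^2+|\re Z|-|\re Z|^2))$. After enlarging $C_3$, every function $\Phi$ obtained from $pG$ by applying some or all of the factors $1-S_{\bs n}$ therefore satisfies
\begin{equation}\label{eq:decay}
|\Phi(Z)|\le\exp\big(C_3\tau-\tfrac12\tau|\re Z|^2-C_0|\re Z|\big),\qquad|\im Z|\le C_1.
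\end{equation}
The constant $C_3$ does not depend on $\tau$, $p$, $T$ or $Z^0$. Set $\tau=T/(3C_3)$. By \eqref{eq:local}, \eqref{eq:main} and \eqref{eq:decay},
\begin{equation}\label{eq:large}
\Big|\sum_i\int_{\R^2}\hat R_iK\,dZ\Big|\ge e^{-T/3}-Ce^{-2T/3}.
\end{equation}

\emph{Step 3: distant components.} Let $r^2=6C_3(2J+1)$, and let $\mathcal B_i$ be the set that Lemma~\ref{lem:loc} assigns to $R_i$. By averaging over $\mathcal P$, we can choose $Z^0\in\mathcal P$ such that $\mathcal J=\{i:Z^0\in\mathcal B_i\}$ has at most $C_2m/T^2$ elements.

For $i\notin\mathcal J$, write $K=(1-S_{\bs n})\Phi$ with the vector $\bs n$ given by the lemma. We apply the lemma on $|Z|\le r$, and use \eqref{eq:decay} both there and on $|Z|>r$. With \eqref{eq:mass}, this gives
\begin{equation}\label{eq:far}
\sum_{i\notin\mathcal J}\Big|\int_{\R^2}\hat R_iK\,dZ\Big|\le Ce^{2JT+C_3\tau-\tau r^2/2}=Ce^{-2T/3}.
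\end{equation}

\emph{Step 4: the remaining components.} It suffices to choose $p$ so that $\int\hat R_iK=0$ for all $i\in\mathcal J$, because \eqref{eq:large} and \eqref{eq:far} then contradict each other for large $T$.

In part (i), let $p$ be the normalized product of the squared denominators of the $\hat R_i$, $i\in\mathcal J$. Its degree is at most $4DC_2m/T^2$, which is at most $\tau$ if $m\le c_*T^3$ and $c_*$ is small. For $i\in\mathcal J$, the function $p\hat R_i$ is a linear combination of exponentials with integer exponents. So $\int\hat R_iK=0$ by \eqref{eq:symbol}, applied with the polynomial $1$.

In part (ii), the denominator of $\hat R_i$ is $P_i(e^{Z_1})Q_i(e^{Z_2})$, and by local integrability neither factor vanishes for real $Z$. The ideal generated by $P_i$ and $Q_i$ has codimension at most $4D^2$ among the real polynomials. The polynomials of degree at most $\tau/2$ form a space of dimension greater than $\tau^2/8$. If $m\le c_*T^4$ and $c_*$ is small, this space contains a nonzero $q$ lying in all the ideals with $i\in\mathcal J$. Let $p$ be $q^2$, normalized. Then
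\[
p\hat R_i=\frac{N_i}{P_i(e^{Z_1})}+\frac{N_i'}{Q_i(e^{Z_2})}
\]
for some polynomials $N_i,N_i'$ in $(e^{Z_1},e^{Z_2})$. Both terms grow at most exponentially. The first is entire and $2\pi\ii$-periodic in $Z_2$, so a contour shift in $Z_2$ shows that its integral against $(1-S_{(0,1)})(1-S_{(1,0)})G$ vanishes. The second is treated in the same way in $Z_1$. \qed

\subsection{Proof of part (iii)}

We use a classical type of bound, which we derive from the rank of Loewner matrices \citep[see][]{AA}.

\begin{lemma}\label{lem:1d}
For $\vartheta\in\R\setminus\Z$, there is $C$ such that $\int_0^{Cn}|e^{-\vartheta t}-R(e^t)|\,dt\ge e^{-Cn}$ for all $n\in\N$ and all rational functions $R$ of degree at most $n^2$.
\end{lemma}

\begin{proof}
After multiplying by an integer power of $e^t$ and enlarging $n$ by a constant factor, we may assume that $0<\vartheta<1$. For $t\in[0,1]$, $0<\delta\le1/(2n)$ and $0\le j\le n^2$, let $x_j=e^{t+j/n}$ and $x_j'=e^\delta x_j$. Define
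\[
\bs M[g]_{ij}=-(x_ix_j')^{(1+\vartheta)/2}\,\frac{g(x_i)-g(x_j')}{x_i-x_j'}.
\]
If $R=N/P$, then $(N(x)P(x')-N(x')P(x))/(x-x')$ has degree less than $n^2$ in $x$. So $\bs M[R]$ is singular whenever it is defined.

For $g=x^{-\vartheta}$, the entries are $\psi((i-j)/n-\delta)$, where
\[
\psi(s)=\frac{\sinh(\vartheta s/2)}{\sinh(s/2)},\qquad\hat\psi(\xi)=\frac{2\pi\sin\pi\vartheta}{\cosh2\pi\xi+\cos\pi\vartheta}.
\]
By Poisson summation, the Toeplitz matrix with entries $\psi((i-j)/n)$ has smallest eigenvalue at least $n\hat\psi(\pi n)\ge ce^{-2\pi^2n}$. Since $\psi$ is Lipschitz, the smallest singular value of $\bs M[x^{-\vartheta}]$ is at least half of this when $\delta=e^{-C'n}$ and $C'$ is large. The same lower bound then holds for the norm of $\bs M[x^{-\vartheta}-R]$. Hence $|x^{-\vartheta}-R(x)|\ge e^{-Cn}$ at one of the $2n^2+2$ nodes. Integrating over $t\in[0,1]$ proves the lemma.
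\end{proof}

Every spectral density in part (iii) is rational of degree at most $mD$. The reduction leading to \eqref{eq:plane}, applied to this single function, gives a rational function $R(x,y)$ of degree at most $2mD$, where $x=e^{Z_1}$ and $y=1+e^{Z_2}$. Let $n=\lceil(2mD+\gamma)^{1/2}\rceil$ and $x_0\ge1$. We use one of three expansions.
\begin{itemize}
\item If $\beta\notin\Z$, fix $y\in[2,3]$ and put $x=x_0e^t$. Then $x_0^\beta y^\gamma f=e^{-\beta t}+O(1/x_0)$.
\item If $\gamma\notin\Z$, fix $x\in[x_0,2x_0]$ and put $y=2e^t$. Then $x^\beta f=y^{-\gamma}+O(y^\alpha/x_0)$.
\item If $\gamma\in\Z$ and $\alpha\notin\Z$, take $x$ and $y$ as in the second case. Then
\[
\beta^{-1}x(y^{-\gamma}-x^\beta f)=y^{\alpha-\gamma}+O(y^{2\alpha}/x_0).
\]
\end{itemize}
By Fubini's theorem, the fixed variable can be chosen so that the integral in \eqref{eq:plane} along the corresponding line is at most $C\eps^2$. Replacing $f$ by $R$ on the left-hand side of the expansion gives a rational function of $e^t$ of degree at most $n^2$. Lemma~\ref{lem:1d} and the Cauchy--Schwarz inequality now yield
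\[
e^{-Cn}\le e^{Cn}\big(x_0^{-1}+x_0^C\eps\big).
\]
With $x_0=2e^{2Cn}$, we obtain $\eps\ge e^{-C'n}$, which proves (iii). \qed

\end{document}
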